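# LadderHedge: Trading Fast-Forwards for Labels on Every Prediction Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In online active learning with expert advice, the learner knows the matrix of expert predictions, pays for each label, and may fast-forward a few examples to the front of the queue. Kumar, Abernethy and Saligrama (2022) showed that a short burn-in of fast-forwards saves most labels when the matrix is compact. We ask what $B$ fast-forwards are worth on an arbitrary matrix, for every $B$.

We treat labels fixed in advance, worst-case arrival order, and a known bound $L$ on the best expert's loss. The regret bound $R$ must hold at all times, and ranges from roughly Hedge's regret up to $L$. The label complexity is then governed by the longest *hidden ladder* in the matrix. Our upper and lower bounds match up to polylogarithmic factors in $B$, $R$ and the label count, a constant factor in $L$, and an additive $\tilde O(L^2/R^2)$. When fast-forwards are allowed at any time, a polynomial-time algorithm attains the bound. When they are confined to a burn-in chosen without seeing the order, hidden mixtures of ladders give the answer, though our burn-in is not efficient. The two label complexities can be exponentially far apart.

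## 1. Introduction

Suppose that $N$ experts predict the labels of $M$ examples, and that one of them makes at most $L$ mistakes. Hedge (Freund & Schapire, 1997) has regret $O(\sqrt{L\ln N}+\ln N)$, but it reads every label. Kumar, Abernethy and Saligrama (2022) proposed an active version of this problem. Their learner sees all the predictions in advance and may play a few examples out of turn. If the prediction matrix is $\zeta$-compact, their algorithm ActiveHedge keeps Hedge's regret with $\tilde O(\zeta)$ such fast-forwards and $O(\zeta L)$ further labels.

That work separates two resources which pool-based active learning counts as one: labels, and the right to choose which example comes next. It leaves the exchange rate between them open. Compactness is only a sufficient condition, and it can overstate the required burn-in by a factor of nearly $N$. Which property of a matrix decides how many labels $B$ fast-forwards can save?

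The obstacle turns out to be a triangular pattern that we call a *ladder*. When a ladder arrives in the wrong order, the learner must check almost every step of it. Fast-forwarding helps unless the ladder is *hidden*, meaning that $L$ label errors can make each of its experts look like one common labeling to any $B$ queries. Let $\Lambda_{\rm ff}(B,L,r)$ be the length of the longest hidden ladder with steps of $r$ examples.

**Theorem 1.1** (Informal). *Fix any matrix and any $B$. Let $L$ be known, and require regret at most $R$ at all times, where $\sqrt L\lesssim R\lesssim L$ up to logarithms.*

1. *A learner with $B$ fast-forwards needs $\Omega\big(\Lambda_{\rm ff}(O(B),L,O(R))\big)-O(L/R)$ labels on some arrival order, even if it is told the order.*
2. *A polynomial-time algorithm achieves regret $R$ on every order with $\tilde O(B)$ fast-forwards, made at times of its choice, and*
$$\tilde O\big(B+\Lambda_{\rm ff}(B,O(L),\tilde\Omega(R))+L^2/R^2\big)\ \text{ labels.}$$

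The algorithm never computes $\Lambda_{\rm ff}$. It therefore competes, within the stated slack, with the best learner designed for the given matrix. The term $L^2/R^2$ is necessary whenever some two experts disagree on between $L/2$ and $L$ examples.

**Theorem 1.2** (Informal). *Suppose that all fast-forwards must be made in an initial burn-in that does not depend on the arrival order, as in ActiveHedge. Then both bounds hold, without the running-time claim, when hidden ladders are replaced by hidden mixtures of ladders.*

**Burn-in vs. Fast-Forwarding on Demand.** A burn-in must prepare for every ladder that might arrive. A learner who can wait needs to deal only with the ladder that does arrive. Section 4 gives matrices on which a burn-in of any prescribed constant length leaves the label complexity linear in $M$. On the same matrices, polylogarithmically many fast-forwards on demand make it polylogarithmic.

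**Related Work.** The closest work is Kumar et al. (2022). Their Theorem 3.1 and Corollary 3.2 are the only earlier upper bounds we know for a limited fast-forward budget, and both go through compactness.

Without reordering, label-efficient prediction was analyzed by Cesa-Bianchi, Lugosi and Stoltz (2005). Castro, Hellström and van Erven (2023) query with probability equal to a floor plus a multiple of the weighted disagreement, and bound the label count under a stochastic gap. One of our subroutines uses a rule of that form. Sekhari et al. (2023) bound queries by the eluder dimension under a well-specified noise model.

In the pool-based setting every query is targeted. There, Price and Zhou (2023), following Dasgupta (2004), compete with the best algorithm for each instance when the excess error is at least a constant multiple of the noise. Our masks come from their adversary, who spends noise to revert labels to the majority. Hanneke (2025) showed for i.i.d. data that the noise term needs no disagreement coefficient. His isolation of a region where errors concentrate inspired our guard sieve. The matching noise lower bound goes back to Kääriäinen (2006).

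Our weight updates adapt the online set cover technique of Alon et al. (2009). Hanneke and Shaeiri (2026) study a known pool arriving in unknown order, with full feedback.

## 2. Notation, Setting, and Background

The matrix $\mathbf X\in[K]^{M\times N}$ has a row for each example and a column $X^j$ for each expert. Labels $y\in[K]^M$ are fixed before play. We write $\mathrm{dist}$ for Hamming distance, and call expert $j$ *good* if $\mathrm{dist}(X^j,y)\le L$. The integer $1\le L\le M$ is known, and a good expert is assumed to exist. A prediction $\hat y\in\Delta_K$ has loss $\ell(\hat y,y)=1-\hat y(y)$.

### 2.1. Basics: Hedge and Compactness

If some expert has loss at most $L$ on a sequence, Hedge tuned to $L$ has regret at most $\sqrt{2L\ln N}+\ln N$ on it (Freund & Schapire, 1997).

For $V\subseteq[N]$, let $\mathrm{PoC}(V)$ be the set of rows on which the experts in $V$ do not all agree. Following Kumar et al. (2022), $\mathbf X$ is $\zeta$-*compact*, for $\zeta\ge1$, if every nonempty $V$ satisfies
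$$|\mathrm{PoC}(V)|\le\zeta\max_{j,j'\in V}\mathrm{dist}(X^j,X^{j'}).$$

### 2.2. Hidden Ladders in a Prediction Matrix

**Definition 2.1** (Ladder). A *ladder* of length $m$ and width $r$ consists of experts $j_1,\dots,j_m$, called *rungs*, disjoint sets $S_1,\dots,S_m$ of $r$ rows each, called *blocks*, and labels $c_i$ on these rows. For every $k$ and $i\in S_k$ we require
$$X_{i,j_k}\ne c_i,\qquad X_{i,j_l}=c_i\quad\text{for all }l>k.$$
An $L$-*masked* ladder also specifies *masks* $y^1,\dots,y^m\in[K]^M$ with $\mathrm{dist}(y^k,X^{j_k})\le L$.

The rungs are distinct, and any subsequence of a ladder is a ladder.

**Definition 2.2** (Ladder numbers). A distribution over $L$-masked ladders of length $m$ and width $r$ is $B$-*hidden* if there is $c^\circ\in[K]^M$ such that, for a random ladder and a uniform $k\in[m]$,
$$\Pr[y^k_i\ne c^\circ_i]\le 1/B\qquad\text{for every row }i.$$
For $B=0$ there is no constraint. Let $\Lambda_{\rm burn}(B,L,r)$ be the largest $m$ for which such a distribution exists, or $0$ if there is none. Define $\Lambda_{\rm ff}(B,L,r)$ in the same way, allowing only distributions supported on one masked ladder.

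Clearly $\Lambda_{\rm ff}\le\Lambda_{\rm burn}\le\min\{N,M/r\}$.

For an example, take $s$ tracks, each made of $n$ segments of $r$ rows. Expert $(g,k)$ predicts $1$ on segments $k,\dots,n$ of track $g$, and $0$ elsewhere. In lexicographic order the experts form a ladder of length $sn$. It is $s$-hidden with $c^\circ=0$, each expert being its own mask. The matrix is also $s$-compact, so by Proposition 4.1 both ladder numbers fall to $O(1+sL/r)$ once $B\ge32s\log_2(2M)$.

**Comparison to the Eluder Dimension.** For $B=0$ and $r=1$, a ladder is a combinatorial eluder sequence with an arbitrary reference labeling (Russo & Van Roy, 2013; Li et al., 2022). The hiding condition measures how much of this structure survives targeted queries. It involves all rows of the matrix, including those outside the blocks.

### 2.3. Online Active Learning with Fast-Forwards

The learner knows $\mathbf X$, and the rows arrive in an arbitrary order. To *fast-forward* an unplayed row is to predict it immediately and query its label. Every other row is played *in turn*: the learner predicts, and may then query the label.

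Let $\mathrm{REG}$ be the maximum of
$$\sum_{i\in T}\big(\ell(\hat y_i,y_i)-\mathbb 1[X_{i,j}\ne y_i]\big)$$
over good experts $j$ and sets $T$, where $T$ is either the set of fast-forwarded rows or a prefix of the in-turn rows. This is what we mean by regret at all times.

A learner is $(B,Q,R)$-*successful at level* $L$ if the following holds for every order and every $y$ with a good expert. With probability at least $0.9$, it makes at most $B$ fast-forwards, makes at most $Q$ queries in total, and has $\mathrm{REG}\le R$. We consider two models.

- In model **ff**, the learner is told the order and may fast-forward at any time.
- In model **burn**, it fast-forwards only before the first in-turn round, and is told the order after this burn-in.

The usual final regret is at most $2\,\mathrm{REG}$, so our upper bounds apply to it. Conversely, final regret $R$ implies $\mathrm{REG}\le R+L$. Our lower bounds thus apply to final regret only with $R+L$ in place of $R$.

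## 3. Algorithm and Performance Guarantee

The inputs are integers $B\ge0$ and $r\ge1$, and a failure probability $\rho\in(0,1)$. Put $\lambda=\lceil10\log_2(2NM/\rho)\rceil$. The notation $\tilde O$ hides powers of $\lambda$. We assume
$$r\lambda\le L\le r^2\lambda,\tag{1}$$
and set
$$D=32L,\qquad \pi=\frac\lambda L,\qquad P=1300BD\lambda^2,\qquad\eta=\frac1{4r},\qquad\alpha=\frac L{r^2\lambda}.$$

### 3.1. An Overview of LadderHedge

The algorithm assigns a reference label to each row and usually predicts it. It spends labels on checking that no good expert is gaining on the reference. It spends fast-forwards on the experts that make these checks expensive. There are four components. Each tosses its own coins and uses only the labels that it requested.

**The vote.** Keep weights $v_j$, initially $1$. The *vote* on a row is the label of largest total weight, with ties broken by a fixed rule. To *fix* row $i$ is to set its reference label $c_i$ permanently to the current vote. Expert $j$ *dissents* on a fixed row $i$ if $X_{i,j}\ne c_i$. It is *active* while it dissents on fewer than $D$ fixed rows.

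To *test* a newly fixed row, query it with probability $\pi$, fast-forwarding it if it is unplayed. If the query shows $y_i\ne c_i$, make a *correction*: halve $v_j$ for every $j$ with $X_{i,j}\neq y_i$. Corrections divide the run into *epochs*, within which the vote does not change. A separate copy of Hedge predicts the fast-forwarded rows.

**Sieves.** A *sieve* keeps weights $w_j$, initially $1/N$, with sum $W$. It is offered rows one at a time, each with a set $A$ of experts. It *flags* the row if
$$w(A)\ge1/W.$$
An unflagged row may be *charged* an amount $\gamma\in(0,1]$, which multiplies $w_j$ by $2^\gamma$ for all $j\in A$. A sieve of *scale* $u$ charges $1/u$ on every unflagged row. We use:

- a *coarse sieve* of scale $u_0=4\lceil L/\lambda\rceil$;
- an *audit sieve* of each scale $u\in U=\{4r2^a:0\le a\le\lceil\log_2L\rceil\}$;
- a *guard sieve*, charged only as stated in Algorithm 1.

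The coarse and audit sieves are the *scaled* sieves. There are at most $\lambda$ of them, and every scale is at least $4r$.

**Pulls.** Keep row weights $x_i$, reset to $1/M$ at the start of each epoch. For an active expert $j$, let $I_j$ be the set of unfixed rows on which $j$ disagrees with the vote. The procedure $\mathrm{Pull}(j)$ does nothing if $I_j$ is empty. Otherwise it does the following.

1. Pick a row of $I_j$, giving row $i$ probability $x_i/x(I_j)$.
2. For every $i\in I_j$, add that probability to $x_i$.
3. Fix and test the picked row.

**SampledHedge.** Keep weights $\omega_j$, initially $1$, and let $p$ be their normalization. On row $i$, predict the $p$-mixture of the experts. Set
$$a_j=\mathbb 1[X_{i,j}\ne c_i],\qquad\bar p=\langle p,a\rangle,\qquad q=\min\{1,4\eta+\alpha\bar p\}.$$
Query with probability $q$, and let $Z$ indicate a query. Then update
$$\omega_j\leftarrow\frac{\omega_je^{-\eta a_j}}{1-\eta h_jZ/q},\qquad h_j=a_j+\mathbb 1[c_i\ne y_i]-\mathbb 1[X_{i,j}\ne y_i].$$

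---

**Algorithm 1: LadderHedge**

**Phase I (model burn only).** Perform $P$ *trials*. In each, find a longest ladder of width $r$ whose rungs are all active. If one exists, call Pull on a uniformly random rung.

**Phase II.** For each row $i$ that arrives in turn:

1. If $i$ is unfixed, offer it to the coarse sieve with the set of active experts that disagree with the vote. Then fix it.
2. Let $A_i$ be the set of active experts dissenting on $i$. Offer $i$ to the guard sieve with $A_i$. If it is flagged, call it *contested* and play it with SampledHedge.
3. Otherwise call it *quiet*, predict $c_i$, and do the following.
   - Offer $i$ to each audit sieve $u$, with those $j\in A_i$ that lie in $A_{i'}$ for fewer than $20u\lambda$ earlier quiet rows $i'$.
   - If an audit sieve flags $i$, take the smallest such $u$ and query with probability $1/u$.
   - If this query shows $y_i\ne c_i$, raise an *alarm*: charge the row $1$ in the guard sieve.
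4. If the coarse sieve flagged $i$ in step 1, test $i$.
5. **(Model ff only.)** For each charge made to a scaled sieve in this round, perform $P$ *trials*. Let $W$ be that sieve's weight before the charge, and let $\Delta_j$ be the resulting increase in $w_j$. A trial draws expert $j$ with probability $\Delta_j/W$, and nobody with the remaining probability. If it draws an active expert $j$, it calls $\mathrm{Pull}(j)$.

---

### 3.2. Regret and Label Guarantees

In each statement, $\Lambda$ denotes $\Lambda_{\rm ff}$ in model ff and $\Lambda_{\rm burn}$ in model burn.

**Theorem 3.1.** *Assume (1). For every matrix, every order and every $y$ with a good expert, LadderHedge satisfies the following with probability at least $1-\rho$.*

1. *$\mathrm{REG}\le112\,r\lambda$.*
2. *It makes $O(B\lambda^5)$ fast-forwards in model ff, and $O(B\lambda^3)$ in model burn.*
3. *Its total number of queries is*
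$$O\Big(\lambda^4\big(1+\Lambda(B,32L,r)\big)+B\lambda^5+L^2/r^2\Big).$$

*In model ff it uses a number of arithmetic operations polynomial in $M,N,K,B,\lambda$.*

For $L\ge4\lambda$, the choice $r=\lceil\sqrt{L/\lambda}\rceil$ satisfies (1). The regret is then $O(\sqrt{L\lambda})$, which is Hedge's bound with $\lambda$ in place of $\ln N$. The last term of the label bound becomes $O(L\lambda)$.

**Theorem 3.2.** *Fix any matrix, and suppose that some learner is $(B,Q,R)$-successful at level $L$.*

1. *If $r>4R$ and $m=\Lambda(40B,L,r)\ge16L/r+2$, then $Q\ge m/10$.*
2. *If two experts disagree on exactly $d$ rows, where $1\le d\le L$ and $\sqrt d\le R\le d/44$, then $Q\ge d^2/(2200R^2)$.*

**Corollary 3.3.** *Assume (1). Suppose that some learner is $(B,Q,R)$-successful on $\mathbf X$ at level $32L$, with $B\le Q$ and $R<r/4$. Run LadderHedge in the same model with parameter $40B$. At level $L$, with probability at least $1-\rho$, it makes $\tilde O(B)$ fast-forwards and $\tilde O(Q+L^2/r^2)$ queries, and has $\mathrm{REG}\le112r\lambda$.*

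*Proof.* Theorem 3.2 gives $\Lambda(40B,32L,r)\le\max\{10Q,\,512L/r+2\}$. Substitute this into Theorem 3.1. ∎

The theorems are proved in Appendices A and B. The regret bound needs no structure in $\mathbf X$, so the main task is to count labels. This count can be large only if some scaled sieve acquires a large weight. We show that experts sampled in proportion to their weight gains in such a sieve form a long ladder. Step 5 pulls experts in exactly these proportions, and no row can take part in many pulls. This forces the ladder to be hidden. A costly run therefore supplies a lower bound against every other learner.

Two cases remain unresolved. We do not determine the optimum for each individual order. For a burn-in that is told the order, we obtain only the lower bound with $\Lambda_{\rm ff}$ and the upper bound with $\Lambda_{\rm burn}$.

## 4. Calculating Ladder Numbers

The proofs for this section are in Appendix C. First, compactness bounds one point of the trade-off.

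**Proposition 4.1.** *If $\mathbf X$ is $\zeta$-compact and $B\ge32\zeta\log_2(2M)$, then $\Lambda_{\rm burn}(B,L,r)\le12\zeta L/r+2$.*

For $L\ge 4\lambda$, a burn-in of length $\tilde O(\zeta)$ thus gives regret $O(\sqrt{L\lambda})$ with $\tilde O(L+\zeta\sqrt L)$ labels. The bound for ActiveHedge is $\tilde O(\zeta L)$, although its regret is exactly that of Hedge.

Second, compactness is far from necessary.

**Proposition 4.2.** *For all $N\ge2$ and $L$, there is a binary matrix of compactness at least $N/3$ such that, for all $r\le L$,*
$$\Lambda_{\rm burn}(0,L,r)=N\qquad\text{and}\qquad\Lambda_{\rm burn}(17,32L,r)\le1.$$

Here a polylogarithmic burn-in removes a cost of order $N$ labels.

Third, the timing of the fast-forwards matters.

**Proposition 4.3.** *For all $G$, $L$ and $n\ge64$, there is a multiclass matrix with $M=GnL$ and $N=Gn$ such that, for all $r\le L$,*
$$\Lambda_{\rm burn}(G,L,r)\ge n\qquad\text{and}\qquad\Lambda_{\rm ff}(8,32L,r)\le\max\{2G,264\}.$$

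On this matrix, a learner in model burn with at most $G/40$ fast-forwards needs $M/(10GL)$ labels to keep $\mathrm{REG}$ below $L/4$. In model ff, for $L\ge4\lambda$, regret $O(\sqrt{L\lambda})$ costs $\tilde O(1)$ fast-forwards and $\tilde O(G+L)$ labels. Take $G$ constant and $L$ a large multiple of $\lambda$. At the same regret, the two label complexities are then linear in $M$ up to a logarithm, and polylogarithmic in $M$. This logarithm is the precise sense of "linear" in the introduction.

## A. Proof of Theorem 3.1

We apply Lemma D.1 to at most $2N+M(M+1)+8$ sequences of events in the run, each specified in advance. We also apply Ville's inequality, at threshold $e^\lambda$, to $N+1$ supermartingales. By the choice of $\lambda$, all these conclusions hold together with probability at least $1-\rho$. We work on that event.

### A.1. Sieves and the Vote

**Lemma A.1.** *Suppose that a sieve receives total charge $\Gamma$, ends with weight $W$, and has each expert in at most $s$ offered sets. Then:*

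1. *$W^2\le1+3\Gamma$;*
2. *the charges involving any one expert sum to at most $\lambda$;*
3. *at most $sW^2$ rows are flagged.*

*Proof.* A charge $\gamma$ at current weight $W'\ge1$ adds $(2^\gamma-1)w(A)\le\gamma/W'$. It therefore raises the squared weight by at most $3\gamma$, which proves part 1. As $\Gamma\le M$, we have $W\le2M$. An expert's total charge is thus at most $\log_2(NW)\le\lambda$.

Weights only increase, so every flagged set has final weight at least $1/W$. The final weights of all offered sets sum to at most $sW$. This proves part 3. ∎

For the coarse and guard sieves we may take $s=D$. For every scaled sieve we may take $s=20u\lambda$, because $D\le8u_0\lambda$.

**Lemma A.2.** *There are at most $11\lambda$ epochs. Every good expert stays active, and $c_i\ne y_i$ on at most $D$ rows.*

*Proof.* We follow the weighted majority argument of Littlestone and Warmuth (1994). Fix a good expert $b$. Each row is tested at most once, so by Lemma D.1 the tests reveal at most $2\pi L+\lambda=3\lambda$ mistakes of $b$.

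At a correction, the true label has at most half of the voting weight. The total weight is therefore multiplied by at most $3/4$. After $k$ corrections we have $2^{-3\lambda}\le N(3/4)^k$, so $k\le10\lambda$.

A tested row with $c_i\ne y_i$ causes a correction with probability $\pi$. By Lemma D.1 there are at most $22\lambda/\pi=22L$ such rows. Any good expert hence dissents on at most $23L$ tested rows.

Every fixed row that is not tested was charged in the coarse sieve. By Lemma A.1, an expert dissents on at most $u_0\lambda\le8L$ of these while active. A good expert therefore never exceeds $31L<D$ dissents. Adding its at most $L$ mistakes gives the last claim. ∎

### A.2. Regret

**Lemma A.3.** *On every prefix of the quiet rows, the regret to any good expert is at most $20r\lambda$. There are $O(L^2/r)$ contested rows.*

*Proof.* Fix a good expert $j$. Only rows with $j\in A_i$ contribute to the regret. Let $n<D$ be their number in the prefix. Take the smallest $u\in U$ with $20u\lambda\ge n$. All $n$ rows were offered to audit sieve $u$ with sets containing $j$, so at most $u\lambda$ of them were unflagged there.

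Each flagged row with $y_i\ne c_i$ raises an alarm with probability at least $1/u$. By Lemma A.1 for the guard sieve, at most $\lambda$ alarms involve $j$. Lemma D.1 then allows at most $4u\lambda$ such rows.

So $y_i\ne c_i$ on at most $5u\lambda$ of the $n$ rows. Each of these contributes at most $1$ to the regret, and each of the others contributes $-1$. If $u=4r$, the regret is at most $20r\lambda$. Otherwise $n>10u\lambda$, and the regret is negative.

Audit probabilities are at most $1/(4r)$. By Lemmas A.2 and D.1, the total number of alarms is at most $D/(2r)+\lambda\le17L/r$. By Lemma A.1, the guard sieve flags at most $D(1+51L/r)$ rows. ∎

**Lemma A.4.** *On every prefix of the contested rows, the regret to any good expert is at most $92r\lambda$. SampledHedge makes $O(L^2/r^2)$ queries.*

*Proof.* On a contested row, put $\xi=\mathbb 1[c_i\ne y_i]$ and $g_j=h_j-a_j$. The regret to $j$ on this row is $g_j-\langle p,g\rangle$. We have $0\le h_j\le2a_j\xi$ and $\eta h_j/q\le1/2$. Since $\alpha\le1$, we also have $\bar p/q\le1/\alpha$.

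For $0\le z\le1/2$ we have $1/(1-z)\le1+z+2z^2$. The expected multiplier of $\omega_j$ is therefore at most
$$e^{-\eta a_j}\Big(1+\eta h_j+\frac{8\eta^2a_j\xi}q\Big)\le1+\eta g_j+\frac{\eta^2a_j}2+\frac{8\eta^2a_j\xi}q .$$
Let $\Omega=\sum_j\omega_j$. Its expected multiplier is at most $\exp\big(\eta\langle p,g\rangle+\eta^2\bar p/2+8\eta^2\xi/\alpha\big)$. By Ville's inequality, on every prefix,
$$\ln\Omega\le\ln N+\lambda+\sum\Big(\eta\langle p,g\rangle+\frac{\eta^2\bar p}2+\frac{8\eta^2\xi}\alpha\Big).$$

For each $j$, the process
$$\frac{\exp(\eta\sum g_j)}{\omega_j}=\prod e^{\eta h_j}\Big(1-\frac{\eta h_jZ}q\Big)$$
is a nonnegative supermartingale, because $e^z(1-z)\le1$. Hence $\eta\sum g_j\le\ln\omega_j+\lambda$ on every prefix.

Combine the two inequalities, using $\omega_j\le\Omega$ and $\sum\xi\le D$. The regret $\mathcal R_j$ on the prefix satisfies
$$\mathcal R_j\le\frac{3\lambda}\eta+\frac{8\eta D}\alpha+\frac\eta2\sum\bar p=76r\lambda+\frac1{8r}\sum\bar p .$$

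When $\xi=0$, the learner's loss equals $\bar p$. For good $j$ this gives $\sum\bar p\le\mathcal R_j+L+D$. Since $L/r\le r\lambda$, we get $\mathcal R_j\le92r\lambda$, and then $\sum\bar p\le125L$.

By Lemma A.3, $\sum q\le4\eta\cdot O(L^2/r)+125\alpha L=O(L^2/r^2)$. Lemma D.1 and $\lambda\le L/r$ give the query bound. ∎

### A.3. Pulls Hide the Experts They Select

The *current mask* of an active expert $j$ equals $c_i$ on fixed rows and $X_{i,j}$ on unfixed rows. It is within distance $D$ of $X^j$.

Given an epoch, let $c^\circ$ equal $c_i$ on rows fixed before the epoch, and the epoch's vote on all other rows. A row fixed during the epoch receives that vote. So at every moment of the epoch,
$$\text{the current mask of }j\text{ differs from }c^\circ\text{ exactly on }I_j.\tag{2}$$

Say that a trial *exposes* row $i$ if it calls $\mathrm{Pull}(j)$ with $i\in I_j$.

**Lemma A.5.** *For every row $i$ and every epoch, the conditional probabilities of exposing $i$, summed over the trials that begin in the epoch, total at most $7D\lambda$.*

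*Proof.* Fix an expert $j$. Over all pulls, whichever expert they are called for, consider the event that the picked row is one where $j$ disagrees with the vote. Each occurrence adds a dissent of $j$. While $j$ is active, Lemma D.1 therefore bounds the accumulated conditional probability of these events by $2D+2\lambda$.

The quantity $x_i-1/M$ is the accumulated probability of picking $i$ in the current epoch, and the vote is constant in that epoch. Whenever $\mathrm{Pull}(j)$ is called, it follows that
$$x(I_j)\le1+2D+2\lambda\le3D .$$

Every exposure of $i$ thus multiplies $x_i$ by at least $1+1/(3D)\ge2^{1/(3D)}$. Just before each exposure, $x_i\le3D$. So $i$ is exposed at most $1+3D\log_2(3DM)\le3D\lambda$ times in the epoch.

Now apply Lemma D.1 for each row and each of the at most $M+1$ possible epoch indices. The conditional probabilities sum to at most $6D\lambda+2\lambda\le7D\lambda$. ∎

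**Lemma A.6.** *In model burn, every ladder of width $r$ whose rungs are active after Phase I has length at most $\Lambda_{\rm burn}(B,D,r)$.*

*Proof.* For $B=0$, use the experts as their own masks. Let $B\ge1$, and suppose that a ladder of length $m\ge1$ survives. The active set only shrinks, so every trial used a ladder of length at least $m$. By Lemma A.2, some epoch contains at least $P/(11\lambda)\ge7BD\lambda$ trials.

Choose one of these trials uniformly. Keep a uniform $m$-subset of the rungs of its ladder, with their masks at the start of the trial. A uniform rung of this subladder is a uniform rung of the full ladder. By (2), the probability that its mask differs from $c^\circ$ at row $i$ is the average conditional probability of exposing $i$. By Lemma A.5 this is at most $1/B$. The distribution is therefore $B$-hidden. ∎

### A.4. A Heavy Sieve Contains a Hidden Ladder

**Lemma A.7.** *Suppose that a scaled sieve ends with weight $W$, where $W^2\ge4\cdot10^6\lambda^2m$ for an integer $m\ge1$.*

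1. *There is a ladder of length $m$ and width $r$ whose rungs were active when Phase II began.*
2. *In model ff, if also $m\ge2B\lambda$, then $\Lambda_{\rm ff}(B,D,r)\ge m$.*

*Proof.* The run is now fixed, and all randomness below belongs to the proof. Let $u$ be the sieve's scale, and let $W_t$ be its weight just before charge $t$. If the algorithm makes no trials in Phase II, imagine one idle trial after each charge and read $P=1$ in Steps 1–3.

*Step 1: a distribution over weight gains.* Call charge $t$ *late* if $W_t\ge W/16$. A charge at most doubles the weight, so the weight before the first late charge is at most $W/8$.

Call a charge involving $j$ *ripe for* $j$ if both of the following hold:

- it is the $u$-th or a subsequent late charge involving $j$;
- it is not the last charge involving $j$ in this sieve.

The first $u-1$ late charges of an expert at most double its weight. Hence the initial weights, the gains from charges that are not late, and the gains from these first late charges total at most $W/4$. The experts' last charges contribute at most $(1-2^{-1/u})W\le W/4$. Ripe gains therefore total at least $W/2$.

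A *witness* is a pair consisting of a trial and an expert $j$, where the trial belongs to a charge $t$ that is ripe for $j$. Give it mass $\Delta_j/W_t$. The total mass is at least $P/2$, so the trials beginning in some one epoch carry mass at least $P/(22\lambda)$. Let $\mu$ be the normalized distribution on the witnesses of that epoch.

Attach two sets of rows to each witness. The set $C$ holds the rows of the $u$ most recent charges involving $j$, up to and including $t$. The set $T$ holds all rows offered to this sieve with a set containing $j$, up to and including $t$. Then $C\subseteq T$, $|C|=u$ and $|T|\le20u\lambda$.

*Step 2: no row is likely to lie in $C$.* A row $i$ can lie in $C$ only if it received a late charge $t_i$. Let $A$ be its offered set. A witness with $i\in C$ has $j\in A$, and belongs to one of the $u$ consecutive charges of $j$ that start at $t_i$.

Together these charges at most double $w_j$, so their gains sum to at most the value of $w_j$ before $t_i$. Since $i$ was not flagged, the mass of all such witnesses is at most
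$$\frac{P\,w(A)}{W_{t_i}}\le\frac P{W_{t_i}^2}\le\frac{256P}{W^2},$$
where $w(A)$ is evaluated before $t_i$. Therefore $\mu(i\in C)\le5632\lambda/W^2$.

*Step 3: sampling a ladder.* Draw $2m$ independent witnesses from $\mu$, with sets $(C_k,T_k)$. By independence and Step 2,
$$\mathbb E\,\Big|C_k\cap\bigcup_{l\ne k}T_l\Big|\le2m\cdot20u\lambda\cdot\frac{5632\lambda}{W^2}\le\frac u{16}.$$
This intersection exceeds $u/2$ with probability at most $1/8$. By Markov's inequality again, with probability at least $3/4$ it is at most $u/2$ for at least $m$ of the samples.

Keep $m$ such samples and sort them by the time of their charge. Since $u/2\ge r$, we can choose $r$ rows
$$S_k\subseteq C_k\setminus\bigcup_{l\ne k}T_l .$$
These blocks are disjoint, and the $k$-th expert dissents on all of $S_k$.

Let $l>k$ and $i\in S_k$. Row $i$ was offered no later than the charge of witness $l$. An expert that is eligible for a sieve's offered sets at some time was also eligible at all earlier times. So if the $l$-th expert dissented on $i$, we would have $i\in T_l$, which is excluded. We have found a ladder, with the reference labels as its labels $c_i$. This proves part 1, and also part 2 when $B=0$.

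*Step 4: the ladder is hidden.* Consider model ff with $B\ge1$. The expert of a witness is charged again in a later round, so it is active during the witness's trial. Give the witness that expert's current mask at the start of the trial.

The mass of a witness is exactly the conditional probability that its trial draws its expert. By (2) and Lemma A.5, for every row $i$,
$$\mu(\text{the mask differs from }c^\circ\text{ at }i)\le\frac{7D\lambda\cdot22\lambda}P\le\frac1{8B}.$$

Apply Lemma D.1 to the $2m$ samples, once for each row. With probability at least $1-2Me^{-\lambda}>1/2$, every row has at most $m/(2B)+\lambda\le m/B$ sampled masks differing from $c^\circ$. This event intersects the event of Step 3. On the intersection, the masked ladder is $B$-hidden. ∎

### A.5. Completing the Proof

*Regret.* Lemmas A.3 and A.4 give regret at most $112r\lambda$ on every prefix of the in-turn rows. On the fast-forwarded rows, Hedge has regret at most $\sqrt{2L\ln N}+\ln N\le3r\lambda$.

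*Fast-forwards.* There are none if $B=0$, so let $B\ge1$. In model burn there are at most $P$ pulls. In model ff, each scaled sieve satisfies
$$\sum_t\frac{W_{t+1}-W_t}{W_t}\le\sum_t\log_2\frac{W_{t+1}}{W_t}\le\lambda,$$
because $z\le\log_2(1+z)$ on $[0,1]$. By Lemma D.1 there are then at most $2P\lambda^2+\lambda$ pulls.

A pull fast-forwards with probability at most $\pi$, and $\pi P=O(B\lambda^3)$. One more use of Lemma D.1 gives both bounds in part 2.

*Labels.* Use Lemma A.7(2) in model ff, and Lemmas A.6 and A.7(1) in model burn. In either case every scaled sieve ends with
$$W^2<4\cdot10^6\lambda^2\big(\Lambda(B,D,r)+2B\lambda+1\big).$$

By Lemma A.1, the query probabilities of the in-turn tests sum to at most $\pi DW^2=32\lambda W^2$, with $W$ the coarse sieve's weight. The query probabilities due to audit sieve $u$ sum to at most $20u\lambda W^2/u=20\lambda W^2$, with $W$ that sieve's weight.

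Sum over at most $\lambda$ sieves and apply Lemma D.1. Adding the fast-forwards and the queries of Lemma A.4 proves part 3.

*Running time.* In model ff there are at most $M\lambda P$ trials. Each trial and each round takes polynomially many operations. ∎

## B. Proof of Theorem 3.2

We may assume that the learner never exceeds its budgets, whatever answers it receives. Suppressing excess requests changes no successful run.

### B.1. The Ladder Bound

Take a $40B$-hidden distribution of $L$-masked ladders of length $m$, with common labeling $c^\circ$. In model ff it is supported on one masked ladder. When $B=0$, the estimates below that concern fast-forwards are unnecessary.

*Cleaning the ladder.* Draw a masked ladder, and call the rungs $l>\lfloor m/2\rfloor$ *upper*. Call a row $i$ of the first $\lfloor m/2\rfloor$ blocks *spoiled* if more than half of the upper masks differ from $c_i$ there. Every upper rung predicts $c_i$ on these blocks, and each mask changes at most $L$ entries. So at most $2L$ rows are spoiled.

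Let $\mathcal K$ be the set of $k\le\lfloor m/2\rfloor$ for which at most half of $S_k$ is spoiled. Then
$$|\mathcal K|\ge\lfloor m/2\rfloor-4L/r\ge m/4 .$$
For $k\in\mathcal K$, let $S_k'$ be the unspoiled part of $S_k$, and let $S'$ be the union of these parts.

If $i\in S'$ and $c_i\ne c_i^\circ$, then at least $m/4$ masks differ from $c^\circ$ at $i$. Hence, for every row $i$,
$$\Pr[i\in S',\ c_i\ne c^\circ_i]\le\frac4{40B}.\tag{3}$$
The arrival order lists the sets $S'_k$ in increasing order of $k$, followed by all other rows.

*A dry run.* Run the learner with artificial answers. Answer fast-forwards with $c^\circ$, in-turn queries in $S'$ with $c$, and all other queries with $c^\circ$. Let $F$ be the set of fast-forwarded rows.

Given the ladder, draw a uniform upper index $l$ and a uniform $k\in\mathcal K$, independently of the learner's coins. Then $F$ is independent of the ladder, $k$ and $l$. In model ff this holds because the ladder is fixed. In model burn it holds because the burn-in does not see the order.

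*The dry run predicts close to $c$.* Let $z$ equal $c$ on $S'$ and $y^l$ elsewhere. Expert $j_l$ is good for $z$ and makes no mistake on $S'$.

For each row, $\Pr[y^l_i\ne c^\circ_i]\le2/(40B)$. By (3) and $|F|\le B$, the labeling $z$ differs from $c^\circ$ somewhere on $F$ with probability at most $0.15$. When it does not, the real run on $z$ agrees with the dry run through the last in-turn row of $S'$.

The learner succeeds with probability at least $0.9$. So with probability at least $0.75$, the dry run satisfies
$$\sum_{i\in S'\setminus F}\big(1-\hat y_i(c_i)\big)\le R.\tag{4}$$

*A rung that goes unnoticed.* Let $z'$ equal $X^{j_k}$ on the sets $S'_{k'}$ with $k'\le k$, and $y^k$ elsewhere. Expert $j_k$ is good for $z'$, and $z'=c$ on the sets that precede $S'_k$.

For each row, $\Pr[y^k_i\ne c^\circ_i]\le4/(40B)$. By (3), the labeling $z'$ differs from $c^\circ$ somewhere on $F\setminus S'_k$ with probability at most $0.2$. The dry run queries a row of $S'_k$, in turn or by fast-forwarding, with probability at most $Q/|\mathcal K|\le4Q/m$.

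Suppose that (4) holds and neither of these two events occurs. Then the real run on $z'$ agrees with the dry run through the end of $S'_k$, and all of $S'_k$ is played in turn. Since $z'_i\ne c_i$ on $S'_k$, the learner's loss there is at least
$$\sum_{i\in S'_k}\hat y_i(c_i)\ge r/2-R>R .$$
Expert $j_k$ has no loss on this prefix of the in-turn rows, so the learner fails. Thus $0.75-0.2-4Q/m\le0.1$, which gives $Q\ge m/10$. ∎

### B.2. The Noise Bound

This is the standard two-point argument. If $Q>d/2$, the claim follows from $R^2\ge d$. Assume $Q\le d/2$, and put $\varepsilon=11R/d\le1/4$.

Favor one of the two experts. On their $d$ rows of disagreement, draw labels independently, following the favored expert with probability $1/2+\varepsilon$ and the other expert otherwise. Elsewhere use their common prediction. Both experts are good.

Let $T$ be the set of disagreement rows played in turn, so $|T|\ge d/2$. Let $f_i$ be the mass that the learner puts on the favored expert's label. On a row of $T$, the regret to that expert has conditional mean at least $2\varepsilon(1-f_i)$ and conditional variance at most $1$. On the other in-turn rows it is nonnegative.

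By Chebyshev's inequality, the total deviation from the conditional means exceeds $4\sqrt d$ with probability at most $1/16$. So with probability at least $0.9-1/16$,
$$\sum_{i\in T}(1-f_i)\le\frac{R+4\sqrt d}{2\varepsilon}\le\frac{5d}{22}<\frac{|T|}2 .$$

The events obtained by favoring each of the two experts are disjoint. The two transcript distributions therefore have total variation distance at least $0.675$. Each query contributes at most $16\varepsilon^2$ to their KL divergence. Pinsker's inequality gives $16\varepsilon^2Q\ge2(0.675)^2$, and hence $Q\ge d^2/(2200R^2)$. ∎

## C. Proofs for Section 4

*Proof of Proposition 4.1.* Take a $B$-hidden distribution of ladders of length $m$. Let $\delta$ be the distance from the mask of a random rung to $c^\circ$.

For $t\ge4L$, consider the experts within distance $t+L$ of $c^\circ$. Let $H_t$ be the set of rows where at least one of them differs from $c^\circ$. These experts have diameter at most $2(t+L)$, so compactness gives
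$$|H_t|\le(2\zeta+1)(t+L)\le4\zeta t .$$

If $t/2<\delta\le t$, the rung is one of these experts. Its mask then differs from $c^\circ$ on at least $\delta-L>t/4$ rows of $H_t$. The expected number of differences in $H_t$ is at most $|H_t|/B$. Therefore $\Pr[t/2<\delta\le t]\le16\zeta/B$.

Summing over $t=4L,8L,\dots$ gives $\Pr[\delta>2L]\le1/2$. Some ladder thus has at least $m/2$ rungs within distance $3L$ of $c^\circ$. These rungs have at most $6\zeta L$ points of contention, which include the blocks of all but the last of them. Hence $(m/2-1)r\le6\zeta L$. ∎

*Proof of Proposition 4.2.* Choose $t\ge512L$ large enough that there are $N$ binary words of length $t$ with pairwise distances at least $t/4$. Use these words as $t$ *code rows*. Also give each expert $t$ private rows, on which it alone predicts $1$.

The diameter is at most $3t$ and there are at least $Nt$ points of contention. So the compactness is at least $N/3$. The private rows contain a ladder of length $N$.

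Any $32L$-masks of two distinct experts differ on at least $t/4-64L\ge t/8$ code rows. Suppose that a $B$-hidden distribution has $m\ge2$, and draw two distinct rungs uniformly. Each mask differs from $c^\circ$ on at most $t/B$ code rows in expectation. Thus $t/8\le2t/B$, so $B\le16$. ∎

*Proof of Proposition 4.3.* Take $G$ tracks, each made of $n$ segments of $L$ rows. Expert $(g,k)$ predicts $0$ outside track $g$. On track $g$ it predicts $1$ before segment $k$, and a label of its own from segment $k$ onward.

The experts of one track form a ladder of length $n$, with $c_i=1$ and block $k$ inside segment $k$. Choose the track uniformly and let each expert be its own mask. This distribution is $G$-hidden with $c^\circ=0$.

Now take a single $8$-hidden, $32L$-masked ladder of length $m\ge2G$. Let $k$ be the first rung whose track $g$ occurs again later in the ladder. The two experts disagree on $S_k$, so $S_k$ lies in track $g$, and $c_i\ne0$ there. Every rung after $k$ therefore belongs to track $g$. The earlier rungs have distinct tracks, so at least $m/2$ rungs belong to $g$.

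At least $m/2-64$ of these use their own label throughout the last $64$ segments. Each of their masks keeps that label on at least half of those $64L$ rows. Some row thus carries at least $m/4-32$ distinct mask labels, of which at most one agrees with $c^\circ$. It follows that $m/4-33\le m/8$, so $m\le264$. ∎

## D. Auxiliary Lemma

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

**Lemma D.1.** *Let $Z_1,Z_2,\dots\in\{0,1\}$ be adapted, with conditional means $q_1,q_2,\dots$ given the past. With probability at least $1-2e^{-\lambda}$, for all $n$,*
$$\sum_{t\le n}Z_t\le2\sum_{t\le n}q_t+\lambda\qquad\text{and}\qquad\sum_{t\le n}q_t\le2\sum_{t\le n}Z_t+2\lambda .$$

*Proof.* Both $\exp\big(\sum Z_t-(e-1)\sum q_t\big)$ and $\exp\big((1-1/e)\sum q_t-\sum Z_t\big)$ are nonnegative supermartingales starting at $1$. Apply Ville's inequality to each, and use $e-1\le2$ and $1-1/e\ge1/2$. ∎
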